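# A 1.61-Approximation Algorithm for the Uniform Cost-Distance Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the uniform cost-distance Steiner tree problem, terminals have to be connected to a root so that the length of the tree plus a weighted sum of its root-terminal path lengths is minimum. We give a randomized polynomial-time algorithm whose expected objective value is at most 1.61 times the optimum.

Earlier algorithms start from a $\beta$-approximate Steiner tree and pay separately for additional connections to the root. Khazraei and Held obtained the factor $1+\beta$ in this way. Its refinements give about 1.96 with the best known $\beta$, and 1.698 even for $\beta=1$. Our algorithm chooses the tree and the root paths together by rounding one covering program, so that the same edges serve both purposes. The exponent of its running time is a very large constant.

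## 1 Introduction

Interconnect trees on a chip should be short, and they should also reach timing-critical sinks on short paths. The *uniform cost-distance Steiner tree problem* combines these two goals. An instance consists of a connected graph $G$, costs $c:E(G)\to\mathbb Q_{\ge0}$, a root $r$, terminals $T\subseteq V(G)\setminus\{r\}$, and delay weights $w:T\to\mathbb Q_{\ge0}$. We look for a tree $A$ containing $T\cup\{r\}$ that minimizes

$$c(E(A))+\sum_{t\in T}w(t)\,c(E(A_{[r,t]})),\tag{1}$$

where $A_{[r,t]}$ is the $r$-$t$-path in $A$. The two terms are called the *connection cost* and the *delay cost*. We denote the minimum by OPT.

Meyerson, Munagala, and Plotkin [11] introduced the general problem, in which delays are unrelated to costs, and gave an $\mathcal O(\log|T|)$-approximation. A constant factor is unlikely to exist in that generality [3]. In the uniform case, one follows from shallow-light trees [9, 11].

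Let $\beta$ be an approximation factor for the Steiner tree problem. Khazraei and Held [8] cut a $\beta$-approximate tree into parts of bounded delay weight and connect each part to the root. They obtain the factor $1+\beta$, which is 2.39 for $\beta=\ln4+\epsilon$ [2]. Foos, Held, and Spitzley [5] improved this to $\beta+\beta/(\sqrt{\beta^2+1}+\beta-1)$, which is below 2.05 for the same $\beta$. Perner [12] reconnects parts in pairs and obtains 2.041, as well as 1.698 for $\beta=1$.

The factor $\ln 4$ has recently been beaten [6, 10]. Li, Zeng, Zhang, and Zhang [10] achieve $\beta=1.288$, for which the bound of [5] becomes 1.96.

### 1.1 Our Contribution

We present a randomized polynomial-time algorithm with expected approximation factor 1.61. This is below the guarantees of [5, 8, 12] even if those algorithms are handed an optimum Steiner tree. It is also below $1+1/\sqrt2$, the gap between OPT and the lower bound that minimizes the two terms of (1) separately [5].

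The closest technique is that of Li et al. [10]. They separate the length scales of a Steiner tree instance, cover the terminals fractionally by groups of constant size, and process the groups in the order of exponential clocks. We adopt this framework and two of its estimates.

Delays prevent a direct application, because a root path can pass through arbitrarily many terminals and through all scales. Our covering program therefore contains entire root paths. The main difficulty is to stop such a path from being credited twice for connecting the same cluster of terminals. We exclude nearby repetitions by color coding [1] and remove distant ones by shortcuts. In the rounding, we show that much of the delay weight travels on edges that are needed for connectivity anyway.

Section 2 reduces the problem to finding a connected subgraph together with a fractional flow. Section 3 defines the objects of the covering program, and Section 4 computes a cheap fractional cover. Section 5 contains the rounding algorithm and the main theorem.

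## 2 Trees from Fractional Flows

Throughout the paper, let

$$\mu:=0.39,\qquad \alpha:=1+\mu/2=1.195,\qquad \varphi(y):=\min\{1,y/\mu\}.$$

A *draft* consists of a multiset $H$ of oriented edges of $G$, a flow $y\ge0$ on $H$ that sends $w(t)$ units from each $t\in T$ to $r$, and a subset $A\subseteq H$ that connects $T\cup\{r\}$ when orientations are ignored. Its *value* is

$$\sum_{e\in H}c(e)\big(y_e+\varphi(y_e)\big)+\alpha\sum_{e\in A}c(e)\big(1-\varphi(y_e)\big).\tag{2}$$

The next lemma extends the reconnection bound of [5] (see also [12]) from direct root connections to arbitrary flows.

**Lemma 1.** *Given a draft, a tree whose objective value is at most (2) can be computed in polynomial time.*

*Proof.* Let $F\subseteq A$ be a tree containing $T\cup\{r\}$. Let $f$ be the signed flow that sends all weights to $r$ within $F$. Then $y-f$ is a circulation. By integrality of circulation polytopes, we can write it in polynomial time as the expectation of a random circulation $z$ with polynomially many outcomes, where each $z_e$ is $y_e-f_e$ rounded up or down to a multiple of $\mu$.

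Put $y':=f+z$ and take a shortest path tree from $r$ in the union of $F$ and the support of $y'$. Its delay cost is at most $\sum_e c(e)|y'_e|$.

For $e\notin F$ we have $y'_e\ge0$, $\mathbb E(y'_e)=y_e$, and $\Pr(y'_e>0)=\varphi(y_e)$. For $e\in F$ there is an $x\in[0,1)$ such that $y'_e$ equals $y_e-x\mu$ with probability $1-x$, and $y_e+(1-x)\mu$ otherwise. Hence

$$\mathbb E|y'_e|=y_e+2(1-x)\max\{0,x\mu-y_e\}\le y_e+\tfrac\mu2(1-\varphi(y_e))^2.$$

Including its connection cost, $e\in F$ contributes at most $c(e)\big(y_e+\varphi(y_e)+\alpha(1-\varphi(y_e))\big)$. We return the best outcome. □

Fix a sufficiently small constant $\epsilon>0$ with $1/\epsilon\in\mathbb N$. In cost estimates, $\mathcal O(\cdot)$ hides absolute constants only. An instance is *normalized* if all edges have cost 1 and the weights are given by an explicit list of *sources*. Each source has weight $\epsilon$ and is located at a vertex of $T$. Several sources may share a vertex.

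**Lemma 2.** *Let $1\le\rho\le2$. Suppose that for normalized instances a draft of expected value at most $\rho\,\mathrm{OPT}$ can be computed in polynomial time. Then arbitrary instances admit a polynomial-time algorithm with expected approximation factor $\rho+\mathcal O(\epsilon)$.*

*Proof.* First set all weights above $1/\epsilon$ to zero. At the end, we add shortest root paths for these terminals and take a shortest path tree of the union. Let $D'$ be their weighted distance to $r$. The optimum drops by at least $D'$, and the final step costs at most $(1+\epsilon)D'$.

Next compute a 2-approximate Steiner tree $A_0$, of cost $L\le2\,\mathrm{OPT}$. If $L=0$, it is optimum. An optimum solution has no edge of cost above $L$, since replacing that edge by $A_0$ would improve it. Delete these edges and keep the component of $r$.

Round all costs up to positive multiples of $\lambda:=\epsilon L/(|V(G)|(1+w(T)))$. This increases (1) by at most $\epsilon L$ for every tree. Subdivide the edges into edges of length $\lambda$ and rescale. The resulting graph has polynomial size.

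Finally, as in [12], arrange intervals of lengths $w(t)$ on a line in a depth-first order of $A_0$. Create a source at $t$ for each point of a randomly shifted grid of width $\epsilon$ in the interval of $t$. Weights are preserved in expectation, so the expected optimum does not increase. The weight below each edge of $A_0$ changes by less than $\epsilon$. Thus a draft for the new weights becomes one for the old weights by adding flows of size less than $\epsilon$ on a copy of $A_0$. This adds at most $\epsilon(1+1/\mu)c(E(A_0))$ to its value. Now apply Lemma 1. □

From now on the instance is normalized, $T\neq\emptyset$, and $N:=|V(G)|$. We also count $r$ as a terminal.

## 3 Levels, Blocks, and Structures

**Levels.** Fix an integer $R$ with $\ln R\ge\epsilon^{-2}$, and let $k$ be minimum with $R^{k-1}\ge N$. For a shift $\theta\in[0,1)$ put

$$h_0:=0,\qquad h_j:=\lfloor R^{j-1+\theta}\rfloor\quad(j=1,\dots,k).$$

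Then $Rh_j\le h_{j+1}\le2Rh_j$ for $j\ge1$. The sequence is determined by $h_k$, so we can try all sequences in polynomial time.

The *height* of a vertex is its distance to the nearest terminal. The *level* of an edge is the least $j\ge1$ such that both ends have height at most $h_j$. Let $G_j$ consist of all vertices and all edges of level at most $j$. Then $G_0$ has no edges and $G_k=G$.

A *$j$-cluster* is a component of $G_j$ that contains a terminal. The other components are single vertices of height above $h_j$. For $j\ge1$, two terminals lie in the same $j$-cluster exactly if they are joined by a sequence of terminals with consecutive distances at most $2h_j+1$.

For $j=1,\dots,k$, a *$j$-cell* is a $(j-1)$-cluster that does not contain $r$. Cells of different levels count as different objects, even if their vertex sets agree. Cells and sources are called *items*.

An edge whose ends have heights $h_j$ and $h_j+1$ for some $j\ge1$ has *toll* $h_j$. All other edges have toll zero. For uniformly random $\theta$, an integer $h\ge1$ is one of the $h_j$ with probability at most $\log_R(1+1/h)$. Hence every edge has expected toll at most $1/\ln R\le\epsilon^2$.

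**Blocks.** A *block* of level $j$ is a rooted tree whose nodes are placed at vertices of $G$, possibly with repetitions. It has three kinds of edges:

- A *real edge* is a copy of a level-$j$ edge of $G$.
- A *jump* joins two nodes placed in the same component of $G_{j-1}$.
- An *anchor edge* joins a node to an *anchor*, which is a node of degree one placed at the same vertex.

The root is an anchor. Nodes other than anchors may carry *labels*. A label is a $j$-cell containing the vertex of the node, or a source located there.

The *overhead* $o(e)$ is the toll for a real edge and zero for a jump. For an anchor edge it is $3h_j$, except that it is zero at $r$ and at vertices of height above $h_j$.

Suppose that some edges of some blocks have been selected. A vertex or cell is *anchored at level $j$* if $G_{j-1}$ and the selected real edges of level $j$ connect it to the vertex of a selected anchor edge of level $j$.

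**Lemma 3.** *Suppose that, for all $j$, every $j$-cell is anchored at level $j$. Then the selected real edges can be completed in polynomial time to a graph connecting all terminals. The number of added edges is at most the overhead of the selection.*

*Proof.* We connect the terminals of each $j$-cluster by induction on $j$. For every selected real edge of level $j$ with positive toll, add a shortest path from its end of height $h_{j-1}$ to a terminal. The toll pays for this path. By induction, terminals connected through $G_{j-1}$ and the selected level-$j$ edges are now actually connected.

Within a $j$-cluster, each class of connected terminals that avoids $r$ has its own selected anchor edge of overhead $3h_j$. While there are several classes, two of them have distance at most $2h_j+1\le3h_j$, and we join them. □

**Layouts.** A *layout* is a rooted tree placed in $G$ with its root at $r$. Each edge is either real, that is, a copy of any edge of $G$, or a *link*. A link $e$ has a level $j$ and joins two nodes in the same component of $G_j$. We write $\operatorname{dist}(e)$ for their distance in $G$.

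A node may hold sources located at its vertex, and each source is held at most once. A node may also be the start of *twigs*. A twig of level $j$ is a tree of real edges and jumps as in a block of level $j$, labeled with $j$-cells. Twigs are attachments: when we speak of nodes and edges of the layout, we exclude those inside twigs.

The level-$j$ blocks of a layout are obtained as follows.

1. *Break* every real edge of level greater than $j$ and every link of level at least $j$: delete it and attach an anchor to each of its ends.
2. Turn the real edges and links of level less than $j$ into jumps.
3. Add the twigs of level $j$ and an anchor above the root. Regard the sources as labels.

Each component is rooted at the anchor above its topmost node. A real edge appears as a real edge in exactly one block. Over all levels, it causes an overhead of at most four times its toll. A link of level $j$ causes an overhead of at most $6(h_1+\dots+h_j)\le12h_j$.

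For an edge $e$ of the layout, let $W_e$ be the weight of the sources below it. For all other edges put $W_e:=0$. Following the layout down from $e$ to a source shows:

(∗) *If $e$ is a real edge of the layout, then the part of its block below $e$ contains an anchor, or it contains the labels of all sources below $e$ in the layout.*

**Structures.** A *structure* is one of the following, where in both cases no cell may occur twice as a label:

- a single block without source labels;
- a layout with a subset of its blocks, including every block that has a source label or a real edge with $W_e>0$.

We write $i\in J$ if the item $i$ is a label in the structure $J$. Let $o(J)$ be the total overhead of its blocks, and put

$$\operatorname{base}(J):=\sum_{e\text{ real in a block of }J}(1+W_e)+3\sum_{e\text{ link}}W_e\operatorname{dist}(e).$$

A *cover* is a family of structures with numbers $x_J>0$ such that $\sum_{J\ni i}x_J=1$ for every item $i$. Its *cost* is

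$$\sum_Jx_J\big(\operatorname{base}(J)+o(J)/\epsilon\big).\tag{3}$$

## 4 Computing a Fractional Cover

This section proves the following statement.

**Proposition 1.** *There is a randomized polynomial-time algorithm that computes a cover for a given shift. For some shift, its expected cost is at most $(1+\mathcal O(\epsilon))\mathrm{OPT}$.*

We use the parameters

$$M:=\epsilon^{-2},\quad B:=R/\epsilon^2,\quad g:=k/\epsilon^3,\quad\Lambda:=18Bg,\quad b:=\Lambda MR/\epsilon,\quad\Lambda_j:=\Lambda h_j.$$

For fixed $\epsilon$, the numbers $M$ and $B$ are constants, while $k$, $g$, $\Lambda$, and $b$ are logarithmic in $N$.

To *cut above* a node $v$ at level $j$ means to insert a new node, placed at the same vertex, between $v$ and its parent. The new node inherits the parent edge, and $v$ is joined to it by a link of level $j$.

Take a layout without links that has depth at most $N$, at most $3M$ sources, and a source at every leaf. Its nodes are called *original*. For each $j$, cut at level $j$ above every original node whose depth is a positive multiple of $\Lambda_j$. The result, with all its blocks, is a *plan*. Depth counts real edges only. The depth of a cell label is the depth of the node where its twig starts.

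A plan may contain a cell several times. We define $\operatorname{base}(P)$ and $o(P)$ for a plan $P$ as for structures.

The original nodes of a level-$j$ block have their depths in a single *$j$-interval* $[i\Lambda_j,(i+1)\Lambda_j)$. Every node lies on the root path of a source, so there are at most $\sum_s\operatorname{depth}(s)/\Lambda_j$ links of level $j$, where $s$ ranges over the sources of $P$. Thus the links cause an overhead of at most

$$\sum_{j=1}^k12h_j\sum_s\frac{\operatorname{depth}(s)}{\Lambda_j}\le\frac{12k}{\epsilon\Lambda}\operatorname{base}(P)\le\epsilon^2\operatorname{base}(P).\tag{4}$$

For each cell and each $q\in\{1,\dots,2Bb\}$, the algorithm draws an independent uniform *$q$-color* from $\{1,\dots,q\}$. A *$j$-window* is a range of depths $[i\Lambda_j,(i+2)\Lambda_j)$ for an integer $i\ge0$. A plan is *admissible* if the following two conditions hold.

**(a)** Every twig has between 1 and $B$ labels. For a twig of level $j$, all vertices of these cells are within distance $\Lambda_j/6$ of its start.

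**(b)** Each $j$-window, for each $j$, can be assigned an integer $q\ge0$ such that the level-$j$ cell labels in it have distinct $q$-colors. Here $q=0$ means that there are no such labels. At every depth, the integers of all windows containing that depth must sum to at most $2Bb$.

By (b), two occurrences of the same $j$-cell differ in depth by at least $\Lambda_j$.

A block is *small* if it has one anchor, no source labels, and at most $3B$ cell labels, all distinct. Let (LP) be the linear program that minimizes (3) over nonnegative combinations of small blocks and admissible plans. Every item must be covered exactly once. Here a plan covers each of its sources once, and each cell as often as it occurs.

**Lemma 4.** *An optimum solution of (LP) with polynomial support can be computed in polynomial time.*

*Proof.* For a given label set, and a given start in the case of a twig, only a cheapest small block or twig is needed. Finding it amounts to Steiner tree problems with constantly many terminals in $G_j$ with the components of $G_{j-1}$ contracted. These are solvable in polynomial time [4].

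We generate plans depth by depth. A state records three things:

- the current depth;
- the at most $3M$ original nodes of that depth, each with its vertex and the set of sources below it;
- for each of the at most $2k$ current windows, its integer $q$ and the set of colors already used.

The last part is a word of length at most $2Bb+2k$ over $\{0,1,\text{separator}\}$. Hence there are polynomially many states.

A first transition chooses the sources and the integers of the first windows. Each further transition either adds a twig whose colors are unused, or advances the depth. In the latter case, each node keeps some sources located at its vertex and distributes the others among new children. Integers are then chosen for the windows that open, subject to the bound in (b). The process ends when all sources are placed.

This defines an acyclic graph whose complete paths describe the admissible plans. Cost and coverage are additive along these paths. So (LP) is a flow problem of polynomial size with linear side constraints and additional variables for the small blocks. A path decomposition yields the plans. □

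The next proof uses a standard splitting procedure. Let $K\ge2$ and consider a rooted tree with edge sizes in $[0,2]$. Its edges can be partitioned into subtrees of size in $[K,3K)$, called *pieces*, and a *remainder* of size less than $K$ that contains the root. To see this, proceed bottom-up. At each node, collect child branches, each of size less than $K+2$, and set them aside whenever their total size reaches $K$.

**Lemma 5.** *For some shift, the expected optimum of (LP) is at most $(1+\mathcal O(\epsilon))\mathrm{OPT}$.*

*Proof.* Let $A^*$ be an optimum tree with connection cost $C$ and delay cost $D$. We construct an integral solution with total base at most $(1+\mathcal O(\epsilon))\mathrm{OPT}$ and expected overhead $\mathcal O(\epsilon^2)\mathrm{OPT}$.

*Step 1: covering the sources.* Attach each source to $A^*$ by a pendant edge of size 1, give all other edges size 0, and split with $K=M$. In each part that has sources, keep only the paths from its sources to its top vertex. Add a shortest path from there to $r$, and turn the result into a plan.

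No source becomes deeper than in $A^*$. A piece has weight at least $1/\epsilon$, so the added paths have total length at most $\epsilon D$.

Fix a shift for which the tolls of $A^*$ and of the added paths sum to at most $\epsilon^2\mathrm{OPT}$. Let $N_j$ be the number of $j$-cells. We have $N_1\le C$. For $j\ge2$, each $j$-cell is left by its own edge of $A^*$ with toll $h_{j-1}$. Therefore

$$\Gamma:=\sum_jN_jh_j\le RC+2R\epsilon^2\mathrm{OPT}\le3R\,\mathrm{OPT}.\tag{5}$$

Call a $j$-cell *large* if two of its vertices have distance greater than $gh_j$ in $G$. Two of its terminals then have distance greater than $(g-2)h_j$. A minimum spanning tree of the terminal metric has length at most $2C$ and induces a subtree on the terminals of every cluster. Summing over the $k$ levels gives

$$\sum_jh_j\cdot|\{\text{large }j\text{-cells}\}|\le\frac{2kC}{g-2}=\mathcal O(\epsilon^2)\mathrm{OPT}.\tag{6}$$

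*Step 2: covering the cells.* Fix $j$ and contract the components of $G_{j-1}$. A vertex of the contracted graph is a *hub* if it is a large cell or contains one of the following: the root, a vertex of a plan, or the end of height $h_j$ of an edge of $A^*$ with toll $h_j$.

Follow $A^*$ from any terminal towards $r$. Until the first hub, we use only edges of level at most $j$ that were not put into plans. Hence the unused level-$j$ edges of $A^*$ contain a forest that spans all $j$-cells and has exactly one hub in each component.

Root each component at its hub. Give an edge the size $1/h_j$, plus 1 if its lower end is a cell, and split with $K=B$. A cell that is not a hub labels the part containing its parent edge. A cell that is a hub labels the remainder.

Each piece becomes a small block by adding jumps and one anchor. Over all levels, these anchors have overhead at most $3(C+\Gamma)/B=\mathcal O(\epsilon^2)\mathrm{OPT}$. For a remainder there are three cases.

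- If its hub contains $r$, it becomes a small block with an anchor at $r$.
- Otherwise, if its hub is large or contains an end of an edge of $A^*$ with toll $h_j$, it becomes a small block with an anchor at the hub. The overhead is charged to (6) or to that toll.
- Otherwise, it becomes a twig starting at an original plan node in its hub. It has fewer than $Bh_j$ real edges and meets at most $B$ cells, none of them large. Since $Bh_j+Bgh_j\le\Lambda_j/6$, it satisfies (a).

Twigs without labels are discarded, here and below. Every item is now covered once. The total base is at most $C+\epsilon D+D$. By (4) and the estimates above, the overhead is $\mathcal O(\epsilon^2)\mathrm{OPT}$. It remains to establish (b).

*Step 3: thinning the labels.* Consider a plan $P$, and let $\Gamma_P$ be the contribution of its cell labels to $\Gamma$. A $j$-interval $I$ is *crowded* if more than $b$ cell labels of $P$ have a level $i\ge j$ and a depth within $4\Lambda_i$ of $I$. Let $Z$ be the set of integers in crowded intervals of any level.

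For each $d\in Z$, more than $b$ labels lie within $5\Lambda_i$ of $d$, where $i$ is the level of the label. Double counting gives $|Z|\le11\Lambda\Gamma_P/b$.

For every crowded $j$-interval, copy the level-$j$ blocks in it and delete their twigs from $P$. In the copies, keep only the root anchors and the cell labels. Each real edge of the layout is duplicated at most once, and only if its upper end has its depth in $Z$. This adds at most $3M|Z|$ to the base. Over all plans, (5) bounds the increase by $33M\Lambda\Gamma/b=\mathcal O(\epsilon)\mathrm{OPT}$. The overhead at most doubles.

Split the copies into small blocks, using $K=B$ and a pendant edge of size 1 for each label. This adds at most $3\Gamma/B$ to the overhead.

Now fix a depth $d$. Let $j$ be the lowest level at which a window containing $d$ still has a label, if there is such a level. That label lies in a $j$-interval $I$ that is not crowded. For $i\ge j$, every level-$i$ label in an $i$-window containing $d$ is within $2\Lambda_i+2\Lambda_j\le4\Lambda_i$ of $I$. So the windows containing $d$ hold at most $b$ labels altogether, and each label lies in at most two of them.

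*Step 4: colors.* Assign $q:=Bm$ to a window with $m$ labels. By Step 3, these integers sum to at most $2Bb$ at each depth. The construction so far is independent of the colors. Thus a label shares its color with another label in one of its windows with probability at most $2/B$.

Remove all such labels, and cover each by a block consisting of one anchor edge. The expected overhead of these blocks is at most $6\Gamma/B=\mathcal O(\epsilon^2)\mathrm{OPT}$. All plans are now admissible. □

Next we remove repeated cells. Two occurrences of a cell are close in $G$ but far apart in depth, so a shortcut between them pays for itself.

**Lemma 6.** *An admissible plan $P$ can be transformed in polynomial time into structures that together cover each item as often as $P$ does. Their total base is at most $\operatorname{base}(P)$, and their total overhead is at most $o(P)+2\epsilon^2\operatorname{base}(P)$.*

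*Proof.* Throughout, depth means depth in $P$. A node is *live* if its current subtree holds a source.

We perform passes $j=k,\dots,1$. Pass $j$ scans the original nodes by decreasing depth. Suppose that the scanned node $v$ is live, and that a $j$-cell labels both a twig at $v$ and a twig at a live node $u$ of smaller depth. We then make a *shortcut*:

1. Create a node $\bar v$ with the same vertex and depth as $v$. It takes over all children and sources of $v$, but no twigs.
2. Make $\bar v$ a child of $u$ by a link of level $j$.
3. Let $z$ be the highest node that has just ceased to be live. Cut above $z$ at level $j$, and declare the subtree of $z$ *retired*.

The two twigs show that $u$ and $v$ lie in the same component of $G_j$, so the link is valid. Depth never increases towards the root. Hence $u$ was not below $v$, and we still have a tree. No node becomes live again, and every original node is either live or retired.

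*Cost.* By (a), the link from $\bar v$ to $u$ has distance at most $\Lambda_j/3$. By (b), it decreases the depth by at least $\Lambda_j$. On the final root path of a source, the number of real edges plus three times the link distances is therefore at most the depth of the source. No real edge is added, so the base does not increase.

Consider a source that lies below $v$ in a shortcut of pass $j$. Its next shortcut in this pass starts at depth at most $\operatorname{depth}(u)\le\operatorname{depth}(v)-\Lambda_j$. So pass $j$ makes at most $\sum_s\operatorname{depth}(s)/\Lambda_j$ shortcuts, each creating two links. As in (4), the overhead grows by at most $2\epsilon^2\operatorname{base}(P)$.

*Distinct labels.* Let $U_j$ be the set of nodes retired by the end of pass $j$. It consists of subtrees hanging from links of level at least $j$, and later passes do not alter these subtrees. Hence each level-$j$ block of the final layout has either all or none of its layout nodes in $U_j$.

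A block of the first kind has no sources and no edge with $W_e>0$. Every link that a shortcut created inside $U_j$ is broken at level $j$. So the labels of the block lie in one $j$-interval, and they are distinct by (b). We make the block a structure of its own.

The layout with all remaining blocks forms one more structure. Its $j$-cell labels belong to nodes that were live at the end of pass $j$. If two of them were equal, the deeper node would have been retired when it was scanned. □

*Proof of Proposition 1.* (LP) is feasible for every shift and coloring: use a shortest path for each source and a single anchor edge for each cell. Solve it by Lemma 4. Replace each plan in the support by the structures of Lemma 6, each with the coefficient of that plan. This gives a cover and increases (3) by a factor of at most $1+2\epsilon$. Lemma 5 completes the proof. □

## 5 Improved Approximation by Rounding the Cover

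Algorithm 1 processes the structures in random order and maintains the set $Y$ of items seen so far. Items outside $Y$, and their labels, are *fresh*.

A *selection* for a structure $J$ is a set $X$ of block edges that joins every fresh label, within its block, to an anchor or to a label that is not fresh. Let $y_e$ be the weight of the fresh sources below a layout edge $e$, and put $y_e:=0$ for all other edges. Define

$$\operatorname{price}_J(Y):=\sum_{e\text{ real}}\big(y_e+\varphi(y_e)\big)+\sum_{e\text{ link}}\operatorname{dist}(e)\big(y_e+\varphi(y_e)\big)+\alpha\min_X\Big(o(X)+\sum_{e\in X\text{ real}}\big(1-\varphi(y_e)\big)\Big).\tag{7}$$

Blocks are trees, so a minimizing selection can be found by dynamic programming.

> **Algorithm 1: Rounding a cover**
>
> **Input:** A normalized instance, a shift, and a cover $x$.
> **Output:** A draft.
>
> 1. Give each structure $J$ an independent exponential clock of rate $x_J$. Set $Y:=\emptyset$.
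> 2. For each $J$, in the order in which the clocks ring:
>    - Select a set $X$ attaining the minimum in (7).
>    - Add copies of the real edges of $J$, and a shortest path for each link, to $H$. Send the fresh sources to $r$ along the layout.
>    - Add the real edges of $X$ to $A$, and the items of $J$ to $Y$.
> 3. Complete $A$ by Lemma 3, adding the new edges to $H$ with flow zero.

Only the order of the clocks matters. It can be generated by repeatedly drawing a remaining structure with probability proportional to $x_J$. Let $Y_\tau$ be the set $Y$ at time $\tau$. The integral formula in the next lemma is the one used in [10].

**Lemma 7.** *Algorithm 1 returns a draft of expected value at most*

$$\sum_Jx_J\int_0^\infty\mathbb E\big(\operatorname{price}_J(Y_\tau)\big)\,d\tau.$$

*Proof.* By induction over the iterations, every $j$-cell in $Y$ is anchored at level $j$, and the vertex of every source in $Y$ is anchored at all levels. For sources, this uses that a structure labels each of its sources in a block of every level. At the end $Y$ contains all items, so Lemma 3 applies. Each source is routed exactly once. Comparing (2) with (7), the value is at most the sum of the prices at the ringing times.

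Fix all clocks except that of $J$. Let $q(\tau)$ be the price of $J$ given the items of the other structures that ring by time $\tau$. The expected price paid for $J$ is $\int_0^\infty x_Je^{-x_J\tau}q(\tau)\,d\tau$. Once $J$ has rung, its price is zero. Hence $e^{-x_J\tau}q(\tau)$ is the conditional expectation of $\operatorname{price}_J(Y_\tau)$. □

Write $p:=e^{-\tau}$. Each item is fresh at time $\tau$ with probability $p$. We use Harris' inequality [7]: two increasing functions of independent Boolean variables are nonnegatively correlated. Our variables indicate which clocks have rung by time $\tau$.

For the analysis, we prepare each block as follows. Delete all branches that contain neither a label nor an anchor. By (∗), they carry no flow. Then insert jumps so that each label has its own leaf and each node has at most two children.

For a non-root node $v$, let $m_v:=\infty$ if its subtree contains an anchor. Otherwise, let $m_v\ge1$ be the sum of $x_J$ over all structures that contain an item labeling this subtree. All leaves below $v$ are fresh with probability $p^{m_v}$, where anchors are never fresh and $p^\infty:=0$.

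For the edge $e$ above $v$ put $m_e:=m_v$. We call $v$ and $e$ *wide* if $m_v\ge4/3$, and *narrow* otherwise. The wide edges connect all wide nodes to the root. Define

$$\sigma(p):=\begin{cases}1&\text{if }p>1/2,\\ 2p/(1+p)&\text{if }1/5<p\le1/2,\\ \max\{p,2p^{4/3}\}&\text{if }p\le1/5.\end{cases}$$

**Lemma 8.** *For the edges $e$ of a block there are functions $\sigma_e$ with $\int_0^1\sigma_e(p)\,dp/p\le1.3463$, and with $\sigma_e=\sigma$ for wide edges, such that the following holds. For every time $\tau$ and all numbers $\gamma_e\ge0$, there is a randomized rule for choosing a selection $X$ with*

$$\sum_e\gamma_e\Pr(e\in X)\le\sum_e\gamma_e\,\sigma_e(p).$$

*The coins of the rule are independent of the clocks. For fixed coins, $X$ can only shrink when $Y_\tau$ grows.*

*Proof.* We use a different rule in each of the three ranges of $p$.

*The range $1/5<p\le1/2$.* We use the witness trees of [2]. Each inner node chooses one child uniformly at random. The *representative* of a node is the leaf reached by following chosen children.

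The *witness path* of a leaf $\ell$ ascends to the first node whose representative is not $\ell$ and then descends to that representative. If there is no such node, it ends at the root. Select the witness paths of all fresh leaves. Successive witness paths turn at higher and higher nodes, so this is a selection.

Fix an edge $e$. Let $\ell_0$ be the representative of its lower end, and let $v_1,v_2,\dots$ be the nodes with two children above $e$, from bottom to top. Let $\ell_i$ be the representative of the child of $v_i$ that does not lead to $e$. The edge $e$ lies on the witness path of $\ell_0$. It lies on that of $\ell_i$ exactly if $v_1,\dots,v_i$ all choose the child towards $e$, which has probability $2^{-i}$. It lies on no other witness path.

By Harris' inequality, at least one of $n+1$ given leaves is fresh with probability at most $1-(1-p)^{n+1}=\sum_{i=0}^np(1-p)^i$. Thus

$$\Pr(e\in X)\le\sum_{i\ge0}2^{-i}p(1-p)^i=\frac{2p}{1+p}.$$

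Now let $e$ be narrow, and let $v_1,\dots,v_d$ be the narrow nodes among the $v_i$, where $d\ge0$. For $1\le i\le d$, the probability that $\ell_i$ is fresh and $\ell_0$ is not is at most $p-p^{4/3}$. Apply the preceding estimate only to $\ell_0,\ell_{d+1},\ell_{d+2},\dots$. This gives

$$\Pr(e\in X)\le p+(1-2^{-d})(p-p^{4/3})+2^{-d}\,\frac{p(1-p)}{1+p}.\tag{8}$$

*The range $p>1/2$.* Select all wide edges. Also select the witness paths of the fresh leaves, but stop each of them at its first wide node. A narrow edge can now be used only by $\ell_0,\dots,\ell_d$. So (8) holds without its last term.

*The range $p\le1/5$.* This estimate is due to [10]. We include a proof because we also need monotonicity. Regard the $\gamma_e$ as lengths and count the root as a leaf. Run Kruskal's algorithm on the leaves in the resulting tree metric, with ties broken in a fixed way. Call a component *fresh* if all its leaves are fresh. Select the path of a Kruskal edge exactly if at least one of the two merged components is fresh.

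This rule is monotone. By induction, each fresh component is connected, and in every other component each leaf is joined to a leaf that is not fresh. So we obtain a selection.

A merge reduces the number of fresh components by one if it is selected, and leaves that number unchanged otherwise. At the end no fresh component remains. Therefore

$$\gamma(X)\le2\int_0^\infty|\{\text{fresh components at threshold }2z\}|\,dz.$$

View the block as a continuous tree. The Kruskal components at threshold $2z$ correspond to the components of the set of points within distance $z$ of a leaf. For almost all $z$, their boundary points are distinct and lie in the interior of edges.

Consider a component without the root. If it has a single boundary point, lying on $e$, then it consists of everything below that point and is fresh with probability $p^{m_e}$. We charge $2p^{m_e}$ to that point. Otherwise it has at least two boundary points and is fresh with probability at most $p$. We charge $p$ to each of two of them.

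Along an edge, the distance to the nearest leaf has slope $\pm1$. So the number of boundary points on $e$ integrates to $\gamma_e$, and

$$\mathbb E(\gamma(X))\le\sum_e\gamma_e\max\{p,2p^{m_e}\}.$$

The maximum is at most $\sigma(p)$ for wide edges and at most $2p$ for narrow edges.

*The integrals.* For wide edges,

$$\int_0^1\sigma(p)\frac{dp}p=\ln2+2\ln\frac54+\frac18+\frac32\Big(5^{-4/3}-\frac1{16}\Big)<1.3462.$$

For narrow edges, let $\sigma_e$ be given by the three bounds just proved. Its integral is

$$\frac65+(1-2^{-d})\int_{1/5}^1(1-p^{1/3})\,dp+2^{-d}\int_{1/5}^{1/2}\frac{1-p}{1+p}\,dp.$$

The two integrals equal $\frac45-\frac34(1-5^{-4/3})<0.1378$ and $2\ln\frac54-\frac3{10}<0.1463$. □

**Lemma 9.** *Every structure $J$ of the cover satisfies*

$$\int_0^\infty\mathbb E\big(\operatorname{price}_J(Y_\tau)\big)\,d\tau\le1.6098\,\big(\operatorname{base}(J)+o(J)\big).$$

*Proof.* We have $\mathbb E(y_e)=pW_e$, which integrates to $W_e$. Since $\varphi(y)\le y/\mu$, a link contributes at most

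$$(1+1/\mu)W_e\operatorname{dist}(e)\le1.6098\cdot3W_e\operatorname{dist}(e).$$

For a real edge $e$, put $u:=W_e/\mu$. Besides $y_e$, it contributes

$$Q_e:=\varphi(y_e)+\alpha\,\mathbf 1_{e\in X}\big(1-\varphi(y_e)\big).$$

Let $X$ be chosen by any rule of Lemma 8.

If $e$ is wide, put $f_e(\tau):=\mathbb E(\varphi(y_e))$. As more clocks ring, $\mathbf 1_{e\in X}$ decreases and $1-\varphi(y_e)$ increases. Harris' inequality gives

$$\mathbb E(Q_e)\le f_e+\alpha(1-f_e)\Pr(e\in X).\tag{9}$$

If $e$ is narrow, let $O$ be the event that all labels below $e$ are fresh. Then $\Pr(O)\ge p^{4/3}$. On $O$, every selection contains $e$, and $y_e=W_e$ by (∗). Thus $Q_e=\alpha-\frac\mu2\min\{1,u\}$ on $O$. Outside $O$ we use $Q_e\le\varphi(y_e)+\alpha\mathbf 1_{e\in X}$, together with $\mathbb E(y_e\mathbf 1_{\bar O})=W_e(p-\Pr(O))$. This gives

$$\mathbb E(Q_e)\le\alpha\Pr(e\in X)+\min\{1-p^{4/3},\,u(p-p^{4/3})\}-\tfrac\mu2\min\{1,u\}\,p^{4/3}.\tag{10}$$

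For each time $\tau$, let $\gamma_e$ be $\alpha\,o(e)$ plus, for a real edge, the coefficient of $\Pr(e\in X)$ in (9) or (10). These numbers do not depend on the rule. By Lemma 8, we may therefore replace $\Pr(e\in X)$ by $\sigma_e(p)$ in the sum over all edges. We have $1.3463\,\alpha<1.6089$, so the overhead contributes at most $1.6089\,o(J)$.

We claim that, after this replacement, the right-hand sides of (9) and (10) each integrate to at most $1.6089+0.2378\,u$.

*Wide edges.* The right-hand side of (9) becomes $\alpha\sigma+\kappa f_e$, where $\kappa:=1-\alpha\sigma$. The function $\kappa$ is negative before time $\ln2$ and positive afterwards, while $f_e$ is nonincreasing in time. Hence $\kappa f_e(\tau)\le\kappa f_e(\ln2)$ at all times. For $p_0:=0.325$,

$$\int_{p_0}^1\kappa\,\frac{dp}p=\ln\frac1{p_0}-\alpha\Big(\ln2+2\ln\frac{1.5}{1.325}\Big)<1.1240-1.1247<0.$$

So the range $p\ge p_0$ contributes at most zero to the integral of $\kappa f_e$. For $p<p_0$ we use $f_e\le up$. We have

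$$\int_0^{p_0}\sigma\,dp=\frac1{128}+\frac67\Big(5^{-7/3}-\frac1{128}\Big)+2\Big(\frac18-\ln\frac{1.325}{1.2}\Big)>0.07298.$$

This range therefore contributes at most $u(0.325-0.07298\,\alpha)\le0.2378\,u$.

*Narrow edges.* We integrate the last two terms of (10) with respect to $dp/p$. If $u\le10$, the result is at most

$$\frac u4-\frac\mu2\cdot\frac u{10}\cdot\frac34\le0.2354\,u.$$

If $u>10$, it is at most

$$\int_{1/2}^1(1-p^{4/3})\frac{dp}p+u\int_0^{1/2}(1-p^{1/3})\,dp\le0.241+0.2024\,u\le0.2265\,u.$$

This proves the claim. Since $1+0.2378/\mu<1.6098$, a real edge contributes at most $1.6098(1+W_e)$ in addition to its overhead. □

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given any instance of the uniform cost-distance Steiner tree problem, computes a tree whose expected objective value (1) is at most $1.6099\,\mathrm{OPT}$. In particular, its expected approximation factor is below 1.61.*

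*Proof.* Consider a normalized instance. For each of the polynomially many sequences $(h_j)$, compute a cover by Proposition 1 and run Algorithm 1. Keep the draft of least value. By Proposition 1 and Lemmas 7 and 9, its expected value is at most $1.6098(1+\mathcal O(\epsilon))\mathrm{OPT}$. Now apply Lemma 2 and choose $\epsilon$ as a sufficiently small absolute constant. □

**Corollary 1.** *For every $\delta\in(0,1)$, a tree of objective value at most $1.61\,\mathrm{OPT}$ can be found with probability at least $1-\delta$, in time polynomial in the input size and $\log(1/\delta)$.*

*Proof.* By Markov's inequality, one run fails with probability at most $1.6099/1.61$. Return the best of $\mathcal O(1+\log(1/\delta))$ independent runs. □

Our rounding differs from that of [10] in two respects. First, the analysis in [10] relies on additional LP constraints for sets of terminals, which our dynamic program does not provide. The distinction between wide and narrow edges takes their place, and Lemma 8 needs only that each item is covered once. Second, our prices include the flow. Inequalities (9) and (10) show that an edge tends to be selected when it carries flow. This is why routing adds only $0.2378/\mu$ times the delay cost, compared with $1/\mu$ in [5, 8].

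## 6 Conclusion

We obtained a randomized 1.61-approximation for the uniform cost-distance Steiner tree problem by drawing the root paths and the connecting edges from one fractional cover.

The result is theoretical: the algorithms of [5, 8] add little to the time needed for the initial Steiner tree, whereas our covering program is far too large for chip design instances. It remains open whether a comparable factor can be reached by a fast algorithm, and whether the problem can be approximated as well as the Steiner tree problem itself.
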